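\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[sort&compress, numbers]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}

\title{Recovering Stable Density Ridges: A Short Proof of Convergence and Surjectivity for Subspace Constrained Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Subspace Constrained Mean Shift (SCMS) algorithm extracts low-dimensional structure from data by following a projected density gradient. Qiao recently proved that its target is the stable ridge: the iterates converge at a uniform linear rate, the limit map sends the boundary of a neighborhood onto the whole ridge, and the sample version is consistent in Hausdorff distance. That proof uses the manifold structure of the ridge, the center manifold theorem and backward iteration. We give an elementary proof. Surjectivity follows from the connectedness of a Euclidean ball, and a single one-step inequality handles the population algorithm, the sample algorithm and the original mean shift version. The argument does not estimate fourth derivatives of the density. It therefore allows smaller bandwidths and removes a logarithmic loss from the rate of convergence.
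\end{abstract}

\section{Introduction}
\label{sec:intro}

Multivariate data often gather near curves or surfaces. Density ridges describe such structures by local conditions on the derivatives of the density \citep{eberly,genovese}, and the Subspace Constrained Mean Shift (SCMS) algorithm of Ozertem and Erdogmus \cite{ozertem} is the usual way to compute them. Zhang and Chen \cite{zhang} proved linear convergence of its trajectories under conditions that limit the third derivatives of the density. Qiao and Polonik \cite{qp} showed that in general SCMS can miss part of the classical ridge, and they designed other algorithms to recover all of it. Qiao \cite{qiao} then identified the set that SCMS does recover, which is called the stable ridge. We give a short proof of this last result.

\subsection{The Stable Ridge and the Generalized SCMS Algorithm}

The definitions are those of \cite{qiao}. Fix $1\le k<d$ and a compact set $\cD\subset\R^d$. Let $g$ be $C^3$ near $\cD$, let $\lambda_1^g\ge\dots\ge\lambda_d^g$ be the eigenvalues of its Hessian, and suppose that $\lambda_k^g>\lambda_{k+1}^g$ on $\cD$. Let $\Pi_g$ be the orthogonal projection onto the span of the last $d-k$ eigenvectors. The projected gradient is $\xi_g=\Pi_g\nabla g$, and $J_g$ denotes the Jacobian of $\xi_g$. For a $d\times d$ matrix $A$, let $\nu(A)$ be the $(k+1)$th largest of the real parts of its eigenvalues. This is a continuous function of $A$. Put
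\begin{align*}
\cR_\epsilon(g)&=\{x\in\cD:\ \|\xi_g(x)\|\le\epsilon,\ \nu(J_g(x))<0\},\\
\partial\cR_\epsilon(g)&=\{x\in\cR_\epsilon(g):\ \|\xi_g(x)\|=\epsilon\}.
\end{align*}
The \emph{stable ridge} is $\cR(g)=\cR_0(g)$. The \emph{generalized SCMS algorithm} with step size $\alpha$ iterates the map $x\mapsto x+\alpha\xi_g(x)$.

The main result of \cite{qiao} concerns a ridge-regular density $f$ and its kernel density estimator $\wh f$. For $g=f$ and for $g=\wh f$, the iterates converge on $\cR_\epsilon(g)$ at a uniform linear rate, and the limit map sends $\partial\cR_\epsilon(g)$ onto $\cR(g)$. The result culminates in the total error bound \citep[Theorem 7]{qiao}
\begin{equation}\label{eq:qiao}
d_H(\wh{\mathcal X}_m,\cR(f))\le\frac{8\epsilon}{\gamma}\Big(1-\frac{\alpha\gamma}{8}\Big)^m+\frac{2\epsilon_\xi(n)}{\gamma}.
\end{equation}
Here $d_H$ is the Hausdorff distance, $\wh{\mathcal X}_m$ is the image of $\partial\cR_\epsilon(\wh f)$ after $m$ steps, $\gamma$ is a stability constant, and $\epsilon_\xi(n)$ bounds $\|\xi_{\wh f}-\xi_f\|$ on $\cD$.

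\subsection{Surjectivity: From Invariant Manifolds to Connectedness}

The hard part is surjectivity. The proof in \cite{qiao} shows that the ridge is a manifold and splits the spectrum of the Jacobian along it. The center manifold theorem then supplies a stable manifold through each ridge point, and this manifold is followed backward to the boundary. For the sample version, that proof shows that $\wh f$ is again ridge-regular and controls its fourth derivatives. The two ridges are compared by means of the continuous flow.

We instead push the whole neighborhood forward. Suppose that a ridge point is not the limit of any boundary trajectory. Then some ball around it misses all late images of the boundary. One step of the algorithm is an open map, so connectedness forces this ball to lie inside all late images of the neighborhood. These images shrink to the ridge, which contains no ball. Beyond this argument, we need only a Taylor estimate for one step. We expand with the \emph{population} Jacobian even in the sample case, so three derivatives of $\wh f$ suffice.

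Several ingredients are not new. The Taylor estimate is a perturbed form of \citep[Lemma 4]{qiao}. Bounding the length of a step by the decrease of a potential is Caristi's condition \citep{caristi}. The open-and-closed argument is the classical way to show that a proper open map into a connected space is onto. In one arXiv version of \cite{qp}, Qiao and Polonik use connectedness for their own algorithms when $k=1$, and they suggest invariance of domain for $k\ge2$ if the limit map can be shown to be injective on small disks. We apply connectedness to the finite iterates in the ambient space, where no such injectivity is needed. Josz and Ouyang \cite{josz} study the related question of which local minima gradient descent can reach.

\textbf{Paper Organization.} Section \ref{sec:assumptions} lists the assumptions, and Section \ref{sec:covering} states the topological lemma. Section \ref{sec:scms} treats the population algorithm \citep[Theorems 1--3]{qiao} and its deterministic perturbations. Section \ref{sec:sample} deduces the sample results \citep[Theorems 4--7]{qiao}, including \eqref{eq:qiao}. It also makes explicit an integrability condition needed for the kernel estimates quoted in \cite{qiao}. Section \ref{sec:original} covers the original SCMS algorithm \citep[Theorem 8]{qiao}. All proofs are in Appendix \ref{app:proofs}, and none uses a result of \cite{qiao}.

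\section{Assumptions and Ridge Regularity}
\label{sec:assumptions}

We work with the function class of \citep[Definition 1]{qiao}. Its second property is needed only on $\cR_\kappa(g)$, and we state its third property in contrapositive form.

\begin{definition}\label{def:regular}
A function $g$ is ridge-regular with constants $\eta,\gamma,\kappa>0$ if the following hold.
\begin{enumerate}
\item $\lambda_k^g-\lambda_{k+1}^g\ge\eta$ on $\cD$.
\item $\cR_\kappa(g)\subset\mathrm{int}(\cD)$, and $v^\top J_g(x)v\le-\gamma\|v\|^2$ whenever $x\in\cR_\kappa(g)$ and $\Pi_g(x)v=v$.
\item If $x\in\cD$ and $\|\xi_g(x)\|<\kappa$, then $\nu(J_g(x))<-\gamma/2$.
\end{enumerate}
\end{definition}

\begin{description}
\item[Assumption (A1).] The density $f$ is $C^4$ on $\R^d$ with bounded derivatives of orders $0$ to $4$, and $f\ge c_0>0$ on $\cD$.
\item[Assumption (A2).] The density $f$ is ridge-regular with constants $\eta,\gamma,\kappa$.
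\end{description}

\textbf{Notation and Global Constants.} From now on, $g$ is a ridge-regular function that is $C^4$ near $\cD$. It will be $f$ in Section \ref{sec:sample} and $\log f$ in Section \ref{sec:original}. Its ridge is taken to be nonempty, so that Hausdorff distances are defined. We write $\Pi,\xi,J$ for $\Pi_g,\xi_g,J_g$, and set
\[
L=\sup_{\cD}\|J\|,\qquad M=\frac12\sup_{\cD}\|\nabla^2\xi\|,\qquad
\alpha_\epsilon=\min\Big(\frac{\gamma}{L^2},\frac{\gamma}{4M\epsilon}\Big),
\]
using operator norms. Property 2 gives $\gamma\le\|J\|\le L$ on $\cR_\kappa(g)$. Hence
\begin{equation}\label{eq:alpha}
\alpha_\epsilon L\le1\qquad\text{and}\qquad \alpha_\epsilon\Big(\frac{L^2}{2}+M\epsilon\Big)\le\frac{3\gamma}{4}.
\end{equation}
The symbol $\wh g$ denotes a second function that is $C^3$ near $\cD$, and $\wh\Pi,\wh\xi,\wh J$ are the corresponding objects. Finally, $\|w\|_{C^j}=\max_{|a|\le j}\sup_{\cD}|D^aw|$.

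\section{Surjectivity of Limit Maps}
\label{sec:covering}

The following lemma contains the topological part of the proof. It involves no derivatives.

\begin{lemma}\label{lem:cover}
Let $S\subset\R^d$ be compact, let $\epsilon>0$, and let $V:S\to[0,\epsilon]$ be continuous. Suppose that $U=\{V<\epsilon\}$ is open in $\R^d$ and that $Z=\{V=0\}$ contains no ball. Let $G:S\to S$ be continuous and map open subsets of $U$ to open subsets of $\R^d$. Assume that for some $\rho\in(0,1)$ and $b>0$,
\begin{equation}\label{eq:descent}
V(G(x))\le\rho V(x),\qquad b\|G(x)-x\|\le V(x)-V(G(x))\qquad(x\in S).
\end{equation}
Then $G^m$ converges to a continuous map $\Phi:S\to Z$ with $\|G^m(x)-\Phi(x)\|\le\rho^mV(x)/b$ for all $m\ge0$. Moreover, $\Phi$ maps $\Sigma=\{V=\epsilon\}$ onto $Z$.
\end{lemma}

\section{Convergence and Surjectivity of the Generalized SCMS Algorithm}
\label{sec:scms}

We apply Lemma \ref{lem:cover} with $V=\|\wh\xi\|$. To cover all versions of the algorithm at once, we let the step size be a $C^1$ function with $0<\alpha_-\le\alpha(x)\le\alpha_+$ on $\cD$, and we put
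\[
G(x)=x+\alpha(x)\wh\xi(x).
\]
The distance from $\wh g$ to $g$ is measured by
\[
\delta=4L\delta_\Pi+\delta_J,\qquad\text{where}\quad\delta_\Pi=\sup_{\cD}\|\wh\Pi-\Pi\|,\quad\delta_J=\sup_{\cD}\|\wh J-J\|.
\]

\begin{proposition}\label{prop:main}
Suppose that $\lambda_k^{\wh g}>\lambda_{k+1}^{\wh g}$ on $\cD$. Let $\epsilon,b>0$ and $U=\{x\in\cD:\|\wh\xi(x)\|<\epsilon\}$. Assume that
\begin{gather}
\overline U\subset\cR_\epsilon(\wh g)\subset\cR_\kappa(g),\label{eq:nested}\\
b\le\gamma-\delta-\alpha_+\Big(\frac{L^2}{2}+M\epsilon\Big),\qquad
\alpha_+(L+\delta)+\epsilon\sup_{\cD}\|\nabla\alpha\|<1.\label{eq:step}
\end{gather}
Then $G$ maps $\cR_\epsilon(\wh g)$ into itself, and $G^m$ converges there to a continuous map $\Phi$ with values in $\cR(\wh g)$. For all $x\in\cR_\epsilon(\wh g)$ and $m\ge0$,
\begin{equation}\label{eq:conclusion}
\|G^m(x)-\Phi(x)\|\le\frac{\|\wh\xi(x)\|}{b}(1-b\alpha_-)^m,
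\qquad\text{and}\qquad
\Phi(\partial\cR_\epsilon(\wh g))=\cR(\wh g).
\end{equation}
\end{proposition}

The case $\wh g=g$ gives Theorems 2 and 3 of \cite{qiao} with the same constants. The restriction on $\alpha$ imposed there in terms of the distance to $\partial\cD$ is not needed.

\begin{theorem}\label{thm:population}
Let $\epsilon\in(0,\kappa]$, let $\alpha\in(0,\alpha_\epsilon)$ be a constant, and let $G_\alpha(x)=x+\alpha\xi(x)$. For every $x\in\cR_\epsilon(g)$, the iterates $G_\alpha^m(x)$ converge to a point $\Phi_\alpha(x)\in\cR(g)$, and
\[
\|G_\alpha^m(x)-\Phi_\alpha(x)\|\le\frac{4\epsilon}{\gamma}\Big(1-\frac{\alpha\gamma}{4}\Big)^m\qquad(m\ge0).
\]
The map $\Phi_\alpha$ is continuous and sends $\partial\cR_\epsilon(g)$ onto $\cR(g)$.
\end{theorem}

\begin{remark}
Lemma \ref{lem:cover} also applies to the flow $\varphi_t$ of $\xi$. Along a nonconstant trajectory in $\cR_\kappa(g)$, Property 2 gives $\frac{d}{dt}\|\xi(\varphi_t)\|\le-\gamma\|\xi(\varphi_t)\|=-\gamma\|\dot\varphi_t\|$. For $\epsilon<\kappa$, trajectories starting in $\cR_\epsilon(g)$ therefore stay there and have finite length. The open map $\varphi_1$ satisfies \eqref{eq:descent} with $V=\|\xi\|$, $\rho=e^{-\gamma}$ and $b=\gamma$. So the limit map of the flow sends $\partial\cR_\epsilon(g)$ onto $\cR(g)$, which is Theorem 1 of \cite{qiao}.
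\end{remark}

The next theorem is the deterministic form of the total error bound. Part (b) parallels the stability theorem for classical ridges in \citep[Theorem 4]{genovese}.

\begin{theorem}\label{thm:perturbed}
There are constants $\tau,C_g>0$ such that the following hold whenever $\|\wh g-g\|_{C^3}\le\tau$, $\epsilon\in(0,\kappa/2]$, $\alpha_+\le\alpha_\epsilon/2$ and $\epsilon\sup_{\cD}\|\nabla\alpha\|\le1/4$.
\begin{enumerate}
\item[(a)] The conclusions of Proposition \ref{prop:main} hold with $b=\gamma/2$.
\item[(b)] $d_H(\cR(\wh g),\cR(g))\le2\epsilon_\xi/\gamma$, where $\epsilon_\xi:=\sup_{\cD}\|\wh\xi-\xi\|\le C_g\|\wh g-g\|_{C^2}$.
\item[(c)] For every $m\ge0$, the set $\wh{\mathcal X}_m=G^m(\partial\cR_\epsilon(\wh g))$ satisfies
\begin{align*}
d_H(\wh{\mathcal X}_m,\cR(\wh g))&\le\frac{2\epsilon}{\gamma}\Big(1-\frac{\alpha_-\gamma}{2}\Big)^m,\\
d_H(\wh{\mathcal X}_m,\cR(g))&\le\frac{2\epsilon}{\gamma}\Big(1-\frac{\alpha_-\gamma}{2}\Big)^m+\frac{2\epsilon_\xi}{\gamma}.
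\end{align*}
\end{enumerate}
\end{theorem}

\section{Statistical Consistency of the Sample Algorithm}
\label{sec:sample}

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\wh f(x)=(nh^d)^{-1}\sum_iK((x-X_i)/h)$. By Theorem \ref{thm:perturbed}, it remains only to know that $\wh f$ is close to $f$.

\subsection{Assumptions on the Kernel and Bandwidth}

\begin{description}
\item[Assumption (B1).] The kernel $K$ is a symmetric $C^4$ probability density with finite second moments and bounded derivatives of orders $0$ to $4$.
\item[Assumption (B2).] The bandwidth satisfies $h\to0$ and $nh^{d+6}/\log n\to\infty$.
\end{description}
Both are weaker than their counterparts in \cite{qiao}, which include a Vapnik--Chervonenkis (VC) condition and have $d+8$ in place of $d+6$. Put
\[
r_2(n)=h^2+\sqrt{\frac{\log n}{nh^{d+4}}},\qquad r_3(n)=h+\sqrt{\frac{\log n}{nh^{d+6}}}.
\]
Let $\cE_n(C)$ be the event that $\|\wh f-f\|_{C^j}\le Cr_j(n)$ for $j=2,3$. The following estimate is standard (see \cite{kim} for closely related bounds), and we include its proof.

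\begin{lemma}\label{lem:kde}
Assume (A1), (B1), (B2), and
\begin{equation}\label{eq:L2}
D^aK\in L^2(\R^d)\quad\text{for }|a|\le3.
\end{equation}
For every $c>0$ there is a $C$ such that $\mathbb P(\cE_n(C))\ge1-n^{-c}$ for all large $n$.
\end{lemma}

\begin{remark}\label{rem:L2}
A stronger estimate is quoted without proof as Lemma 5 of \cite{qiao}, and \eqref{eq:L2} is not listed there. Some such condition is needed for that estimate, as the example in Appendix \ref{app:kernel} shows; compare \citep[Assumption 7]{kim}. Condition \eqref{eq:L2} holds for the Gaussian kernel and for all compactly supported kernels satisfying (B1). We use it only to bound $\mathbb P(\cE_n(C))$. The results below therefore hold whenever the estimate quoted in \cite{qiao} does.
\end{remark}

\subsection{The Total Error Bound}

We can now state the main theorem. The constants $L$, $M$ and $\alpha_\epsilon$ refer to $g=f$.

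\begin{theorem}\label{thm:total}
Assume (A1), (A2), (B1) and (B2), and fix $C>0$. For all large $n$, the following hold on $\cE_n(C)$, simultaneously for all $\epsilon\in(0,\kappa/2]$, all constants $\alpha\in(0,\alpha_\epsilon/2]$ and all $m\ge0$.
\begin{enumerate}
\item[(a)] The iterates of $\wh G_\alpha(x)=x+\alpha\xi_{\wh f}(x)$ converge on $\cR_\epsilon(\wh f)$ to a map $\wh\Phi_\alpha$ with values in $\cR(\wh f)$, and $\|\wh G_\alpha^m(x)-\wh\Phi_\alpha(x)\|\le\frac{2\epsilon}{\gamma}(1-\frac{\alpha\gamma}{2})^m$.
\item[(b)] $\wh\Phi_\alpha$ maps $\partial\cR_\epsilon(\wh f)$ onto $\cR(\wh f)$.
\item[(c)] $d_H(\cR(\wh f),\cR(f))\le2\epsilon_\xi/\gamma$, where $\epsilon_\xi=\sup_{\cD}\|\xi_{\wh f}-\xi_f\|\le C_fC\,r_2(n)$.
\item[(d)] The set $\wh{\mathcal X}_m=\wh G_\alpha^m(\partial\cR_\epsilon(\wh f))$ satisfies
\[
d_H(\wh{\mathcal X}_m,\cR(f))\le\frac{2\epsilon}{\gamma}\Big(1-\frac{\alpha\gamma}{2}\Big)^m+\frac{2\epsilon_\xi}{\gamma}.
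\]
\end{enumerate}
In particular, with $K$ and $C$ as in Lemma \ref{lem:kde}, they hold with probability at least $1-n^{-c}$.
\end{theorem}

\begin{remark}
The step sizes allowed in \citep[Theorems 5--7]{qiao} are less than $\alpha_\epsilon/4$, and the event used there is contained in $\cE_n(C)$ for a suitable $C$. Thus Theorem \ref{thm:total} contains Theorems 4--7 of that paper, and (d) implies \eqref{eq:qiao}. Our (B2) also admits $h\asymp(\log n/n)^{1/(d+8)}$. For fixed $\alpha$, after $O(\log n)$ iterations the total error is then
\[
O\big((\log n/n)^{2/(d+8)}\big).
\]
The rate in \cite{qiao} has $(\log n)^{1+s}$ in place of $\log n$, for an arbitrary $s>0$.
\end{remark}

\section{Convergence of the Original SCMS Algorithm}
\label{sec:original}

The algorithm of \cite{ozertem} works with $p=\log f$ and $\wh p=\log\wh f$. As in \cite{qiao}, we modify two assumptions.

\begin{description}
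\item[Assumption (A2$'$).] The function $p$ is ridge-regular with constants $\eta,\gamma,\kappa$.
\item[Assumption (B1$'$).] In addition to (B1), $K(u)=\phi(\|u\|^2)$ for a differentiable nonincreasing $\phi$, and $C_K>0$ is the constant that makes $Q(u)=-2C_K\phi'(\|u\|^2)$ a probability density.
\end{description}

Let $\wh q$ be the kernel density estimator with kernel $Q$. Since $C_K\nabla K(u)=-uQ(u)$, the mean shift vector is
\[
\frac{\sum_i(X_i-x)\,Q((x-X_i)/h)}{\sum_iQ((x-X_i)/h)}=\alpha_n(x)\nabla\wh p(x),
\qquad\alpha_n=C_Kh^2\,\frac{\wh f}{\wh q}.
\]
One step of the original algorithm adds the projection of this vector by $\Pi_{\wh p}$ to $x$. It is therefore the map $G$ of Section \ref{sec:scms} with $\wh g=\wh p$ and $\alpha=\alpha_n$. This reading of SCMS as an adaptive step size method appears in \cite{zhang,qiao}.

\begin{theorem}\label{thm:original}
Assume (A1), (A2$'$), (B1$'$), (B2) and \eqref{eq:L2}, and fix $c>0$. For all large $n$, with probability at least $1-n^{-c}$, conclusions (a)--(c) of Theorem \ref{thm:perturbed} hold for the original SCMS algorithm and all $\epsilon\in(0,\kappa/2]$, with $g=p$, $\wh g=\wh p$, $\alpha_-=C_Kh^2/2$ and $\epsilon_\xi=O(r_2(n))$. In particular,
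\[
d_H(\wh{\mathcal X}_m,\cR(p))\le\frac{2\epsilon}{\gamma}\Big(1-\frac{C_K\gamma h^2}{4}\Big)^m+\frac{2\epsilon_\xi}{\gamma}\qquad(m\ge0).
\]
\end{theorem}

This is Theorem 8 of \cite{qiao} with a smaller prefactor and a smaller contraction factor.

\section{Discussion}

Full recovery of the stable ridge rests on three facts: each step reduces $\|\xi\|$ in proportion to its length, each step is an open map, and the ridge has empty interior. Neither the dimension nor the smoothness of the ridge plays a role. In return, the argument does not describe the set of points that converge to a given ridge point. For the manifold structure of the ridge, the differentiability of the limit map of the flow, and its comparison with the discrete limit map, we refer to \cite{qiao}. Like the analysis there, ours is confined to a neighborhood of the ridge.

\appendix

\section{Proofs}
\label{app:proofs}

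\subsection{Proof for Section \ref{sec:covering}}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Summing the second inequality in \eqref{eq:descent} along an orbit gives
\[
b\|G^{m'}(x)-G^m(x)\|\le V(G^m(x))\le\rho^mV(x)\qquad(m'\ge m).
\]
So $G^m$ converges uniformly, at the stated rate, to a continuous map $\Phi:S\to Z$, and $G$ fixes every point of $Z$. Also $G(U)\subset U$, so each $G^m(U)$ is open by induction.

Suppose that some $z\in Z$ lies outside the compact set $\Phi(\Sigma)$. By uniform convergence, there is an open ball $B$ centered at $z$ that misses $G^m(\Sigma)$ for all large $m$. Since $S=U\cup\Sigma$, for these $m$ we have
\[
B\cap G^m(U)=B\cap G^m(S).
\]
The left side is open, the right side is closed in $B$, and both contain $z$. As $B$ is connected,
\[
B\subset G^m(S)\subset\{V\le\rho^m\epsilon\}.
\]
Letting $m\to\infty$ gives $B\subset Z$, a contradiction.
\end{proof}

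\subsection{Proofs for Section \ref{sec:scms}}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We check the hypotheses of Lemma \ref{lem:cover} for $S=\cR_\epsilon(\wh g)$ and $V=\|\wh\xi\|$, so that $Z=\cR(\wh g)$ and $\Sigma=\partial\cR_\epsilon(\wh g)$. By \eqref{eq:nested} and Property 2, $U\subset S\subset\mathrm{int}(\cD)$. Hence $U=\{x\in S:V(x)<\epsilon\}$, and this set is open.

\emph{Descent.} Fix $x\in S$, and put $u=\wh\xi(x)$ and $v=\Pi(x)u$. Since $\wh\Pi(x)u=u$, we have $\|u-v\|\le\delta_\Pi\|u\|$. The matrix $A=J(x)+\gamma I$ has norm at most $2L$, and $v^\top Av\le0$ by Property 2. Thus
\[
u^\top Au\le(u-v)^\top Au+v^\top A(u-v)\le4L\delta_\Pi\|u\|^2.
\]
Expanding the square and using $\sqrt{1+s}\le1+s/2$, we obtain for $t\ge0$
\[
\|u+tJ(x)u\|\le\Big(1-t(\gamma-4L\delta_\Pi)+\frac{t^2L^2}{2}\Big)\|u\|.
\]
Now let $t\in[0,\alpha_+]$ be such that the segment $[x,x+tu]$ lies in $\cD$. Then
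\[
\wh\xi(x+tu)=u+tJ(x)u+\int_0^t\big[\wh J(x+su)-J(x)\big]u\,ds,
\]
and the matrix in brackets has norm at most $\delta_J+2M\epsilon s$. By the first condition in \eqref{eq:step},
\begin{equation}\label{eq:onestep}
\|\wh\xi(x+tu)\|\le\Big(1-t(\gamma-\delta)+t^2\Big(\frac{L^2}{2}+M\epsilon\Big)\Big)\|u\|\le(1-bt)\|u\|.
\end{equation}

\emph{Invariance.} Let $T$ be the largest $t\in[0,\alpha_+]$ with $[x,x+tu]\subset\cD$. It is positive because $x\in\mathrm{int}(\cD)$. By \eqref{eq:onestep}, $x+Tu\in U\subset\mathrm{int}(\cD)$, which forces $T=\alpha_+$. So $x+tu\in U$ for all $t\in(0,\alpha_+]$. Letting $t\to0$ gives $x\in\overline U$, so $S=\overline U$ is compact. Taking $t=\alpha(x)$ gives $G(x)\in S$, and \eqref{eq:onestep} gives both inequalities in \eqref{eq:descent} with $\rho=1-b\alpha_-$. Here $\rho>0$ because $b\alpha_-\le L\alpha_+<1$.

\emph{Openness and empty interior.} The Jacobian of $G$ is $I+\alpha\wh J+\wh\xi\,\nabla\alpha^\top$. By the second condition in \eqref{eq:step}, on $U$ it differs from $I$ by less than $1$ in norm. So $G$ is open on $U$ by the inverse function theorem. Finally, $\|\wh J\|\ge\gamma-\delta>0$ on $S$, so $\wh\xi$ cannot vanish on a ball in $S$.
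\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:population}]
Apply Proposition \ref{prop:main} with $\wh g=g$, $\delta=0$ and $b=\gamma/4$. By Property 3 and continuity, $\nu(J)\le-\gamma/2$ on $\overline U$, which gives \eqref{eq:nested}. Condition \eqref{eq:step} follows from \eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perturbed}]
On the open set of symmetric matrices $H$ with $\lambda_k>\lambda_{k+1}$, the projection onto the last $d-k$ eigenvectors is a smooth function of $H$. Indeed, it is locally $\frac{1}{2\pi i}\oint(\zeta I-H)^{-1}d\zeta$ over a fixed contour. So $\Pi(x)$ and $\xi(x)$ are fixed smooth functions of the derivatives of $g$ at $x$ of order at most two. The same holds for $J(x)$ with order at most three. These derivatives range over a compact set as $x$ ranges over $\cD$. Hence there is a constant $C_g$ such that, for small $\tau$, we have $\lambda_k^{\wh g}>\lambda_{k+1}^{\wh g}$ on $\cD$ and
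\[
\epsilon_\xi\le C_g\|\wh g-g\|_{C^2},\qquad\delta\le C_g\|\wh g-g\|_{C^3}.
\]
Since $\nu$ is uniformly continuous on bounded sets, we can decrease $\tau$ so that
\[
\epsilon_\xi<\kappa/2,\qquad\delta\le\gamma/8,\qquad\sup_{\cD}|\nu(\wh J)-\nu(J)|\le\gamma/2.
\]

(a) If $x\in\cD$ and $\|\wh\xi(x)\|\le\kappa/2$, then $\|\xi(x)\|<\kappa$. Property 3 gives $\nu(J(x))<-\gamma/2$, and so $\nu(\wh J(x))<0$. Therefore
\[
\cR_\epsilon(\wh g)=\{x\in\cD:\|\wh\xi(x)\|\le\epsilon\}\subset\cR_\kappa(g),
\]
which gives \eqref{eq:nested}. By \eqref{eq:alpha}, condition \eqref{eq:step} holds with $b=\gamma/2$, because $\gamma-\frac{\gamma}{8}-\frac{3\gamma}{8}=\frac{\gamma}{2}$ and $\frac12\cdot\frac98+\frac14<1$.

(b) Use (a) with $\epsilon=\kappa/2$, any admissible constant step size, and $m=0$. It shows that every $x\in\cD$ with $\|\wh\xi(x)\|\le\kappa/2$ is within $2\|\wh\xi(x)\|/\gamma$ of a point of $\cR(\wh g)$. Points of $\cR(g)$ have $\|\wh\xi\|\le\epsilon_\xi$, so they are within $2\epsilon_\xi/\gamma$ of $\cR(\wh g)$. Points of $\cR(\wh g)$ have $\|\xi\|\le\epsilon_\xi$, so the same statement for $g$ itself puts them within $2\epsilon_\xi/\gamma$ of $\cR(g)$.

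(c) As $x$ ranges over $\partial\cR_\epsilon(\wh g)$, the point $G^m(x)$ ranges over $\wh{\mathcal X}_m$, and $\Phi(x)$ ranges over all of $\cR(\wh g)$. So \eqref{eq:conclusion} gives the first bound. The second follows from (b) and the triangle inequality.
\end{proof}

\subsection{Proofs for Section \ref{sec:sample}}

\begin{proof}[Proof of Lemma \ref{lem:kde}]
Let $W:\R^d\to\R$ be bounded, Lipschitz and square integrable, and put $W_n(x)=(nh^d)^{-1}\sum_iW((x-X_i)/h)$. We claim that for some constant $A$ and all large $n$,
\begin{equation}\label{eq:bernstein}
\sup_{\cD}|W_n-\mathbb EW_n|\le A\sqrt{\frac{\log n}{nh^d}}\quad\text{with probability at least }1-n^{-c-1}.
\end{equation}
Each variable $h^{-d}W((x-X_i)/h)$ has absolute value at most $h^{-d}\|W\|_\infty$ and variance at most $h^{-d}\|f\|_\infty\|W\|_2^2$. Bernstein's inequality gives a constant $c_W>0$ with
\[
\mathbb P\big(|W_n(x)-\mathbb EW_n(x)|>s\big)\le2\exp(-c_Wnh^ds^2)\qquad(0<s\le1).
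\]
Take $s$ to be half the bound in \eqref{eq:bernstein}, and sum over an $n^{-2}$-net of $\cD$ with $O(n^{2d})$ points. For large $A$ the total is at most $n^{-c-1}$. The function $W_n-\mathbb EW_n$ has Lipschitz constant $O(h^{-d-1})=O(n)$, so passing from the net to $\cD$ costs $O(1/n)=o(s)$. This proves \eqref{eq:bernstein}.

For $|a|\le3$ and $W=D^aK$ we have $D^a\wh f=h^{-|a|}W_n$, which gives the square-root terms in $r_2$ and $r_3$. For the bias, write $\mathbb ED^a\wh f(x)=\int K(u)D^af(x-hu)\,du$. By Taylor's theorem, (A1) and (B1), this differs from $D^af(x)$ by $O(h^2)$ if $|a|\le2$ and by $O(h)$ if $|a|=3$, uniformly in $x$. A union bound over $a$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:total}]
By (B2), $Cr_3(n)\le\tau$ for large $n$. Apply Theorem \ref{thm:perturbed} with $g=f$, $\wh g=\wh f$ and $\alpha_-=\alpha_+=\alpha$.
\end{proof}

\subsection{Proof for Section \ref{sec:original}}

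\begin{proof}[Proof of Theorem \ref{thm:original}]
Work on the event of Lemma \ref{lem:kde}, with $c+1$ in place of $c$. Since $f\ge c_0$ on $\cD$, the chain rule gives $\|\wh p-p\|_{C^j}=O(r_j(n))$ for $j=2,3$. It suffices to show that, outside a further event of probability $O(n^{-c-1})$,
\begin{equation}\label{eq:q}
\sup_{\cD}|\wh q-f|=o(1),\qquad\sup_{\cD}\|\nabla\wh q\|=O(1).
\end{equation}
Indeed, for large $n$ we then have $C_Kh^2/2\le\alpha_n\le2C_Kh^2$ and $\|\nabla\alpha_n\|=O(h^2)$ on $\cD$. As $h\to0$ and $\alpha_\epsilon\ge\alpha_\kappa$, Theorem \ref{thm:perturbed} applies.

For the Gaussian kernel, $\wh q=\wh f$ and \eqref{eq:q} is immediate. In general, the divergence theorem on the ball of radius $\|u\|$ gives
\[
Q(u)=-C_K\int_0^1t^{d-1}(\Delta K)(tu)\,dt,
\]
and Taylor's theorem gives the same identity at $u=0$. So $Q$ is $C^2$ with bounded derivatives of orders $0$ to $2$. Put $\Lambda=\sup\|\nabla^2Q\|$. Then
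\[
0\le Q\big(u-\nabla Q(u)/\Lambda\big)\le Q(u)-\|\nabla Q(u)\|^2/(2\Lambda),
\]
which is Glaeser's inequality \citep{glaeser}. Since $Q$ is integrable, $Q$ and its first partial derivatives are bounded, Lipschitz and square integrable. By \eqref{eq:bernstein} and (B2), $\|\wh q-\mathbb E\wh q\|_{C^1}=o(1)$ with the required probability. Finally, $\mathbb E\wh q(x)=\int Q(u)f(x-hu)\,du$ tends to $f$ uniformly and has gradient bounded by $\sup\|\nabla f\|$. This proves \eqref{eq:q}.
\end{proof}

\section{The Integrability Condition on the Kernel}
\label{app:kernel}

This example supports Remark \ref{rem:L2} and is not used in the proofs. Let $d=8$ and $u=(y,s)\in\R^7\times\R$. Put $w=(1+\|y\|^2)^{-1}$, and let $K(u)$ be proportional to $w^4(1-s^2/w^2)_+^5$, with $s$ rescaled so that the covariance is a multiple of $I$. This kernel satisfies (B1). It is semialgebraic, so it also satisfies the VC condition of \cite{qiao}. However, as $R\to\infty$,
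\[
\int_{\|u\|\le R}(\partial_s^3K)^2\,du\asymp\int_{\|y\|\le R}w^3\,dy\asymp R.
\]
Take $R$ to be a small multiple of $1/h$. At any point where $f>0$, the variance of $\partial_s^3\wh f$ is then at least of order $1/(nh^{d+7})$, whereas the usual rate rests on a variance of order $1/(nh^{d+6})$.

\end{document}
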